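# The long-horizon limit of coherent quantum LQG control and the advantage of periodic controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a time-invariant plant, the classical finite-horizon Linear Quadratic Gaussian (LQG) cost per unit time converges to the cost of a time-invariant controller of the plant dimension. We ask whether this remains true in the coherent quantum LQG problem, where the controller is a physically realizable linear quantum system without direct feedthrough from the plant output. Under stabilizability and rank conditions on the noise and weighting matrices, the limit is shown to exist and to equal the infimum of the cost over *periodic* controllers of the plant dimension $n$. It does not depend on the number of auxiliary vacuum channels of the controller. For every even $n$ and any prescribed factor, we construct an open set of problems, with stable physically realizable plants, on which every stabilizing time-invariant controller of dimension less than $2n$ costs more than this factor times the limit, whatever the number of its noise channels. For $n\geqslant 3(k+1)$, the same is done for time-invariant controllers of arbitrary dimension with at most $k$ auxiliary channels.

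## 1 Introduction

In coherent feedback control, a quantum plant is steered by another quantum system, with no measurement in the loop. When both are open harmonic oscillators, their dynamics are given by linear quantum stochastic differential equations whose coefficients obey the quadratic conditions of physical realizability (PR) [4]. The coherent quantum LQG (CQLQG) problem asks for a PR controller with the least mean square cost.

The problem was posed in [8] for time-invariant controllers over an infinite horizon. Work on that formulation has produced algebraic optimality conditions [11], a homotopy method [12], a study of Luenberger controllers [13], and designs with few added noise channels [14]. Vladimirov and Petersen [10] introduced a finite-horizon version with time-varying controllers in order to gain another view of the optimal controller. They derived a Hamilton–Jacobi–Bellman equation for its minimum cost function and described the symplectic invariance of this function.

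The present paper asks whether the two formulations agree: *for a time-invariant plant, does the minimum cost of [10], divided by the horizon, converge to the time-invariant optimum?* In the classical case it does, because the two Riccati differential equations settle at their stabilizing equilibria [6]. We are not aware of an earlier treatment of the quantum question.

We prove that, under the regularity conditions of Section 3, the limit exists and is the optimal cost of periodic controllers (Theorem 1). It can be smaller than the time-invariant optimum by an arbitrarily large factor, even for a stable one-mode plant. For a plant with $\nu$ modes, the gap can persist when the time-invariant controller is given $2\nu-1$ modes and any number of noise channels (Theorem 2). For plants of sufficiently large dimension, it can also persist when that controller has any number of modes but a prescribed number of channels (Theorem 3). Both effects occur on open sets of problems.

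Periodic feedback is known to help classical time-invariant plants under decentralization constraints [2] and in robust and strong stabilization [5], and we borrow the idea of time sharing from that literature. It gives no advantage in the classical LQG problem with a controller of the plant dimension. In the quantum problem, the controller modes are needed both for processing the plant output and for squeezing the actuator noise. A periodic controller can do the first task in short bursts and give all its modes to the second for the rest of the time.

Sections 2 and 3 describe the systems and the costs. Section 4 shows that modulation replaces auxiliary noise channels, and Section 5 identifies the long-horizon limit. Section 6 states the two gap theorems. They are proved in Sections 8 and 9 with the aid of the identities of Section 7 and an estimate from Appendix A. Section 10 lists the questions left open.

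## 2 Plant and controller

Let $J$ denote the block diagonal matrix with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, its order being clear from the context. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The plant, of even dimension $n$, and the controller, of even dimension $N$, are governed by

$$
\mathrm dx=Ax\,\mathrm dt+B\,\mathrm dw+E\,\mathrm d\eta,\qquad \mathrm dy=Cx\,\mathrm dt+D\,\mathrm dw,
$$

$$
\mathrm d\xi=a\xi\,\mathrm dt+b\,\mathrm d\omega+e\,\mathrm dy,\qquad \mathrm d\eta=\zeta\,\mathrm dt+d\,\mathrm d\omega,\qquad \zeta:=c\xi .
$$

All matrices are real. Those of the plant are constant, while $a,b,c,e$ may depend on time. The feedthrough matrices $D=[I\ \ 0]$ and $d=[I\ \ 0]$ are fixed.

The quantum Wiener process $(w,\omega)$ has the vacuum Ito matrix $I+iJ$, as in [13]. The normalization $I+iJ/2$ of [10] leads to the same PR conditions and the same minimum cost function. A conjugate pair of field variables is called a *channel*, and its two quadratures are marked by superscripts $q$ and $p$. The output $y$ is assumed to have at least one channel. We split $b=[b_1\ \ b_2]$ conformally with $d$ and call the channels of $\omega$ which enter through $b_2$ *auxiliary*.

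The plant is PR if, for some nonsingular antisymmetric matrix $K$,

$$
AK+KA^{\mathrm T}+BJB^{\mathrm T}+EJE^{\mathrm T}=0,\qquad CK+DJB^{\mathrm T}=0. \tag{1}
$$

The controller is PR if, at all times,

$$
aJ+Ja^{\mathrm T}+eJe^{\mathrm T}+bJb^{\mathrm T}=0,\qquad cJ+dJb^{\mathrm T}=0. \tag{2}
$$

As in [10], the solutions of (2) are parameterized by $b$, $e$ and a symmetric matrix $R$:

$$
a=\tfrac12(eJe^{\mathrm T}+bJb^{\mathrm T})J+JR,\qquad c=Jb_1^{\mathrm T}J. \tag{3}
$$

Every Hermitian matrix $M\succcurlyeq0$ of order $N$ can be written as

$$
M=\beta(I+iJ)\beta^{\mathrm T},\qquad \beta\in\mathbb R^{N\times 2N},\qquad \|\beta\|^2=\operatorname{Tr}M. \tag{4}
$$

Indeed, if $M=\sum_j z_jz_j^*$, the columns of $\beta$ can be taken to be $\operatorname{Re}z_j$, $-\operatorname{Im}z_j$. This gives the known fact [4, Lemma 5.6] that any triple $(a,e,c)$ has a *PR completion*:

$$
b_1:=Jc^{\mathrm T}J,\qquad b_2(I+iJ)b_2^{\mathrm T}=\|W\|I+iW,\qquad W:=-(aJ+Ja^{\mathrm T}+eJe^{\mathrm T}+b_1Jb_1^{\mathrm T}). \tag{5}
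$$

The performance output is $\mathcal Z:=Fx+G\zeta$, with constant weights $F$, $G$. The closed-loop matrices are

$$
\mathcal A=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B&Ed\\ eD&b\end{bmatrix},\qquad
\mathcal C=[F\ \ Gc].
$$

It follows from (1) and (2) that

$$
\mathcal A\Theta+\Theta\mathcal A^{\mathrm T}+\mathcal BJ\mathcal B^{\mathrm T}=0,\qquad \Theta:=\operatorname{diag}(K,J). \tag{6}
$$

## 3 Finite-horizon, periodic and time-invariant costs

The symmetric covariance matrix of $(x,\xi)$ satisfies

$$
\dot P_t=\mathcal A_tP_t+P_t\mathcal A_t^{\mathrm T}+\mathcal B_t\mathcal B_t^{\mathrm T}. \tag{7}
$$

By (6), this equation preserves the uncertainty relation $P_t+i\Theta\succcurlyeq0$. The minimum cost function of [10], at time zero and with horizon $T$, is

$$
V^T(P):=\inf\int_0^T\langle\mathcal C_t^{\mathrm T}\mathcal C_t,P_t\rangle\,\mathrm dt,\qquad P_0=P. \tag{8}
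$$

The infimum is over PR controllers of dimension $n$ with continuous matrices and a given number of auxiliary channels.

A periodic controller is *stabilizing* if the monodromy matrix of $\mathcal A_t$ has spectral radius less than one. Its *cost* is the mean of the integrand in (8) along the unique periodic solution of (7). Let $\gamma_{\rm per}$ be the infimum of this cost over the stabilizing periodic controllers of the class used in (8), with arbitrary periods.

Let $\gamma_{N,k}$ be the infimum of the cost over stabilizing *time-invariant* PR controllers of dimension at most $N$ with at most $k$ auxiliary channels. An infinite subscript means that the corresponding restriction is absent. The problem studied in [11, 13] is that of finding $\gamma_{n,k}$.

By a *problem* we mean a tuple $(A,B,C,E,F,G)$ whose plant is PR. It is called *regular* if

- $[F\ \ G]$ has full column rank;
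- $\left[\begin{smallmatrix}B\\ D\end{smallmatrix}\right]$ has full row rank;
- some time-invariant PR controller of dimension $n$ is stabilizing.

The last condition holds whenever $A$ is Hurwitz, as is seen by completing $a=-I$, $e=0$, $c=0$.

## 4 Elimination of auxiliary channels

A modulated controller can draw its auxiliary noise from distant sidebands of the plant output.

**Lemma 1.** *The quantities $V^T(P)$ and $\gamma_{\rm per}$ do not depend on the number of auxiliary channels, which may be zero. They are unchanged if piecewise continuous controllers are admitted.*

*Proof.* We use a standard averaging fact. If the coefficients of a linear differential equation on $[0,T]$ are uniformly bounded and converge weakly, and the initial conditions converge, then the solutions converge uniformly. Indeed, the solutions are equicontinuous, and every uniform limit satisfies the limiting integral equation.

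Take a piecewise continuous PR controller with $b_2=[b^{(1)}\ \cdots\ b^{(k)}]$, where each $b^{(j)}$ has two columns. Delete $b_2$, keep $b_1$ and $R$ in (3), and replace $e$ with

$$
e_l:=e+\sqrt2\sum_{j=1}^k\cos(2\pi jlt/T)\,[\,b^{(j)}\ \ 0\,].
$$

The result is a PR controller without auxiliary channels. As $l\to\infty$, the Riemann–Lebesgue lemma gives the weak limits

$$
e_l\rightharpoonup e,\qquad e_l(I+iJ)e_l^{\mathrm T}\rightharpoonup e(I+iJ)e^{\mathrm T}+b_2(I+iJ)b_2^{\mathrm T}.
$$

Hence $\mathcal A$ and $\mathcal B\mathcal B^{\mathrm T}$ converge weakly to their original values, and $\mathcal C$ is unchanged. The transition matrices, the solutions of (7) and the costs therefore converge. The same is true when $(b,e,R)$ is approximated, boundedly and almost everywhere, by continuous functions with equal values at $0$ and $T$.

If the controller is $T$-periodic and stabilizing, then so are its approximations eventually, and their periodic solutions converge. Finally, unused channels can always be added by appending zero columns to $b$. ∎

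## 5 Long-horizon limit

**Theorem 1.** *For a regular problem and any initial covariance matrix $P$ with $P+i\Theta\succcurlyeq0$,*

$$
\lim_{T\to\infty}V^T(P)/T=\gamma_{\rm per}.
$$

*Proof.* By Lemma 1, we may concatenate controllers and use auxiliary channels freely. In particular, $\gamma_{\rm per}<\infty$. Under a stabilizing periodic controller, every solution of (7) approaches the periodic one, so $\limsup V^T(P)/T\leqslant\gamma_{\rm per}$. For the converse, we close a long piece of a nearly optimal trajectory into a cycle. Superscripts $11$ and $22$ will denote the plant and controller blocks of a matrix.

*Resetting the controller.* Let $S$ be a real symmetric matrix with $S+iJ\succcurlyeq0$. Using (4), put

$$
a=-\sigma I,\qquad e=0,\qquad c=0,\qquad b_1=0,\qquad b_2(I+iJ)b_2^{\mathrm T}=2\sigma(S+iJ).
$$

This controller is PR. Apply it for the time $\sigma^{-1/2}$ to a covariance matrix $\widehat P$. As $\sigma\to\infty$, the result tends to $\operatorname{diag}(\widehat P^{11},S)$ and the cost tends to zero.

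*Choosing the start of the cycle.* Fix $0<\theta<1/4$. Below, $O_\theta(1)$ denotes a bound which is uniform over large $T$. Take a controller on $[0,T]$ with cost $\mathcal E\leqslant V^T(P)+1=O(T)$. Let $Q_t\succcurlyeq0$ be its observability Gramian:

$$
-\dot Q_t=\mathcal A_t^{\mathrm T}Q_t+Q_t\mathcal A_t+\mathcal C_t^{\mathrm T}\mathcal C_t,\qquad Q_T=0.
$$

The cost of this controller on $[t,T]$, when started from $\widehat P$, equals

$$
\langle Q_t,\widehat P\rangle+\int_t^T\langle Q_s,\mathcal B_s\mathcal B_s^{\mathrm T}\rangle\,\mathrm ds. \tag{9}
$$

By the two rank conditions, $\mathcal C^{\mathrm T}\mathcal C$ and $\mathcal B\mathcal B^{\mathrm T}$ dominate a positive multiple of $\operatorname{diag}(I,0)$ which does not depend on the controller. Hence $\int_0^T\operatorname{Tr}(P^{11}_t+Q^{11}_t)\,\mathrm dt=O(T)$, and there is $t_1\leqslant\theta T$ with $\operatorname{Tr}(P^{11}_{t_1}+Q^{11}_{t_1})=O_\theta(1)$.

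Fix a stabilizing time-invariant PR controller of dimension $n$, and let $\Sigma$ be the plant block of its steady-state covariance matrix. Put

$$
S:=P^{22}_{t_1},\qquad P^\circ:=\operatorname{diag}(\Sigma+2I,\ (1+\theta)S).
$$

Here $S+iJ\succcurlyeq0$, which forces $S\succ0$. The decomposition $(0,\xi)=(x,\xi)-(x,0)$ gives

$$
\operatorname{diag}(0,S)\preccurlyeq(1+\theta)P_{t_1}+(1+1/\theta)\operatorname{diag}(P^{11}_{t_1},0).
$$

Therefore $\langle Q_{t_1},P^\circ\rangle\leqslant(1+\theta)^2\langle Q_{t_1},P_{t_1}\rangle+O_\theta(1)$. By (9), the nearly optimal controller, restarted at $t_1$ from $P^\circ$, costs at most $(1+\theta)^2\mathcal E+O_\theta(1)$ on $[t_1,T]$. Along the restarted trajectory there is consequently a time $t_2\in[(1-\theta)T,T]$ at which the plant block has trace $O_\theta(1)$.

*Closing the cycle.* Stop at $t_2$ and carry out three operations:

1. Reset the controller block approximately to $I$.
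2. Run the fixed stabilizing controller until the plant block is at most $\Sigma+I$. This takes time $O_\theta(1)$ and costs $O_\theta(1)$.
3. Reset the controller block to $S$, accurately enough for the final covariance matrix to be $\prec P^\circ$.

The whole concatenation acts on covariance matrices as $\widehat P\mapsto\Phi\widehat P\Phi^{\mathrm T}+W$ with $W\succcurlyeq0$, and it maps $P^\circ$ strictly below itself. Thus $\Phi$ has spectral radius less than one, and the fixed point of the map is at most $P^\circ$. Repeating the concatenation gives a stabilizing periodic controller with period at least $(1-2\theta)T$, so that

$$
\gamma_{\rm per}\leqslant\frac{(1+\theta)^2\,V^T(P)+O_\theta(1)}{(1-2\theta)T}.
$$

It remains to let $T\to\infty$ and then $\theta\to0$. ∎

## 6 Comparison with time-invariant controllers

In the next two theorems, openness is relative to the set of all problems with the same matrix sizes.

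**Theorem 2.** *For every even $n\geqslant2$ and every $\Lambda>0$, there is a nonempty open set of regular problems, with plant dimension $n$ and Hurwitz $A$, on which*

$$
\gamma_{2n-2,\infty}>\Lambda\,\gamma_{\rm per}.
$$

**Theorem 3.** *For every integer $k\geqslant0$, every even $n\geqslant3(k+1)$ and every $\Lambda>0$, there is a nonempty open set of regular problems, with plant dimension $n$ and Hurwitz $A$, on which*

$$
\gamma_{\infty,k}>\Lambda\,\gamma_{\rm per}.
$$

In view of Theorem 1, no stabilizing solution of the algebraic optimality conditions of [11] gives the growth rate of $V^T$ for the problems of Theorem 2, even up to the factor $\Lambda$.

Both open sets will be found near simpler systems. A *commutative model* is a tuple $(A,B,C,E,F,G)$ such that $A$ is Hurwitz, $[F\ \ G]$ has full column rank, and

$$
B=[0\ \ B_0\ \ 0],\qquad B_0JB_0^{\mathrm T}=0,\qquad EJE^{\mathrm T}=0.
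$$

The three blocks of $B$ correspond to the channels $u:=Dw$, further channels $v$, and $n$ idle channels. A model satisfies (1) with $K=0$, so it is not itself PR. The cost of a controller on it is still defined by (7).

**Lemma 2.** *Suppose a commutative model, a class $\mathfrak C$ of time-invariant PR controllers, and numbers $\Gamma_1,\Gamma_2>0$ have the following properties.*

*(U) Some piecewise continuous periodic PR controller of dimension $n$ stabilizes the model with cost at most $\Gamma_1$.*

*(L) There is no sequence of PR plants converging to that of the model, each of which is stabilized by a controller from $\mathfrak C$ with cost at most $\Gamma_2$ for the weights of the model.*

*Then, for any $\Lambda<\Gamma_2/\Gamma_1$, the infimum of the cost over the stabilizing members of $\mathfrak C$ exceeds $\Lambda\gamma_{\rm per}$ on a nonempty open set of regular problems with Hurwitz $A$.*

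*Proof.* By (L), the infimum is at least $\Gamma_2$ for all PR plants near the model. The controller in (U) stabilizes these plants, and its cost depends on them continuously. By Lemma 1, this cost is an upper bound for $\gamma_{\rm per}$. Since $[F\ \ G]$ has full column rank, a small change of the weights multiplies all costs by factors uniformly close to one. The inequality therefore holds for all problems near the model.

The rank conditions are open, so it remains to find regular problems arbitrarily close to the model. For $h>0$, put $K:=hJ$ and replace $B$ with $[B_1\ \ B_0\ \ B_2]$, where

$$
B_1:=KC^{\mathrm T}J,\qquad B_2(I+iJ)B_2^{\mathrm T}=(\|W\|+h)I+iW,\qquad W:=-(AK+KA^{\mathrm T}+B_1JB_1^{\mathrm T}).
$$

Then (1) holds. Since $B_2B_2^{\mathrm T}\succ0$, the matrix $\left[\begin{smallmatrix}B\\ D\end{smallmatrix}\right]$ has full row rank. Finally, $B_1,B_2\to0$ as $h\to0$. ∎

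## 7 Closed-loop transfer functions

For a stabilizing time-invariant controller, let $\mathcal R(s):=(sI-\mathcal A)^{-1}$ and

$$
X:=[I\ \ 0]\mathcal R\mathcal B,\qquad Z:=[0\ \ c]\mathcal R\mathcal B,\qquad \Xi:=Z+[0\ \ d].
$$

These are the transfer functions from $(w,\omega)$ to $x$, $\zeta$ and $\eta$. The cost is $\|FX+GZ\|_2^2$, where $\|f\|_2^2:=\frac1{2\pi}\int_{\mathbb R}\|f(i\lambda)\|^2\mathrm d\lambda$. Let $Z_w$ consist of the $w$-columns of $Z$, and put

$$
Y:=[0\ \ c]\,\mathcal R\begin{bmatrix}0\\ e\end{bmatrix},\qquad \Upsilon:=C(sI-A)^{-1},\qquad \Psi:=Y\Upsilon E .
$$

**Lemma 3.** *For a PR plant and a stabilizing time-invariant PR controller,*

$$
(sI-A)X=[B\ \ 0]+E\Xi,\qquad Z_w=Y(D+\Upsilon B), \tag{10}
$$

$$
\mathcal R^{11}=(sI-A)^{-1}(I+EY\Upsilon), \tag{11}
$$

*and, on the imaginary axis,*

$$
\Xi J\Xi^*=J+\Psi J+J\Psi^*. \tag{12}
$$

*Proof.* The first block row of $(sI-\mathcal A)\mathcal R=I$ and the first block column of $\mathcal R(sI-\mathcal A)=I$ give

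$$
(sI-A)[I\ \ 0]\mathcal R=[I\ \ 0]+E[0\ \ c]\mathcal R,\qquad [0\ \ c]\,\mathcal R\begin{bmatrix}I\\0\end{bmatrix}=Y\Upsilon .
$$

These imply (10) and (11). On the imaginary axis, (6) yields $\mathcal R\mathcal BJ\mathcal B^{\mathrm T}\mathcal R^*=\mathcal R\Theta+\Theta\mathcal R^*$. Hence $\Xi J\Xi^*=J+\Delta-\Delta^*$, where

$$
\Delta:=[0\ \ c]\,\mathcal R\big(\Theta[0\ \ c]^{\mathrm T}+\mathcal BJ[0\ \ d]^{\mathrm T}\big)=[0\ \ c]\,\mathcal R\begin{bmatrix}EJ\\0\end{bmatrix}=\Psi J
$$

by the second condition in (2). ∎

The terms with $\Psi$ in (12) reflect the known fact that a field inside a feedback loop need not have the free-field commutation relations [9].

**Remark 1.** Consider a sequence of PR plants converging to a model, together with stabilizing time-invariant PR controllers. Let $s$ vary in a compact set which avoids the spectrum of the model's matrix $A$. Suppose $s$ is not a closed-loop eigenvalue, and $X(s)$, $Z(s)$ are bounded along the sequence. The $u$-columns of the second identity in (10) read $Z_u=Y(I+o(1))$, so $Y(s)$ is also bounded. At such points, (10)–(12) therefore hold *with the matrices of the model*, up to uniform errors $o(1)$. In what follows, $o(1)$ always refers to such a sequence, the model being fixed.

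## 8 Time sharing of the controller modes

This section proves Theorem 2. Split $x=(x_1,x')$, where $x_1$ is a scalar. Split $\eta=(\eta_1,\eta')$ and $\zeta=(\zeta_1,\zeta')$ into one channel and $n-1$ channels. Each of $y$, $u$, $v$ has $n-1$ channels. Consider the commutative model

$$
\begin{aligned}
\mathrm dx_1&=-\kappa x_1\,\mathrm dt+\sqrt\kappa\,\mathrm d\eta_1^q, &\qquad \mathrm dy^q&=x'\,\mathrm dt+\mathrm du^q,\\
\mathrm dx'&=-\varepsilon x'\,\mathrm dt+\mathrm dv^q+\mathrm d\eta'^{\,q}, & \mathrm dy^p&=\mathrm du^p,
\end{aligned}
$$

with the weights given by

$$
\mathcal Z^{\mathrm T}\mathcal Z=x_1^2+\frac\rho\kappa|\zeta_1|^2+\mu\big(|x'|^2+|\zeta'|^2\big),\qquad \rho:=L^{-2n-1}. \tag{13}
$$

The parameters $L\geqslant4$ and $\mu,\varepsilon,\kappa>0$ will be chosen in this order. The fast variable $x_1$ is not observed, and its variance can only be reduced by squeezing $\eta_1^q$. The slow variables $x'$ require feedback. The notation $O_n$ indicates a constant which depends only on $n$.

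### 8.1 A periodic controller

**Lemma 4.** *For every $L\geqslant4$ there are $\mu,\varepsilon_0,\kappa_0>0$ such that (U) holds with $\Gamma_1=O_n(L^{-n})$ whenever $\varepsilon\leqslant\varepsilon_0$ and $\kappa\geqslant\kappa_0$.*

*Proof.* The controller has period $1$. It applies feedback on $[0,\tau)$, where $\tau:=L^{-n}$, and squeezing on $[\tau,1)$.

*Squeezing.* First let $\kappa=1$. For $j=1,\dots,n/2$, put

$$
\alpha_j:=L^{2j-1},\qquad \beta_j:=L^{2j},\qquad g_j:=\sqrt{\alpha_j+\beta_j}.
$$

Geometric spacing of this kind goes back to Newman's rational approximation of $|x|$ [7]. Let $\zeta'=0$, and let the conjugate pairs $\xi_{(j)}$ of $\xi$ form the cascade

$$
\mathrm d\xi_{(j)}=-\operatorname{diag}(\beta_j,\alpha_j)\,\xi_{(j)}\,\mathrm dt-g_j\Big(\mathrm d\omega_1+\sum_{l<j}g_l\xi_{(l)}\,\mathrm dt\Big),\qquad \zeta_1=\sum_jg_j\xi_{(j)}.
$$

The $(j,l)$ blocks of $aJ+Ja^{\mathrm T}$ and $bJb^{\mathrm T}$ are $-g_jg_lJ$ and $g_jg_lJ$, and $b_1=Jc^{\mathrm T}J$. Hence the cascade is PR. It multiplies the two quadratures of $\omega_1$ by

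$$
h_q(s)=\prod_j\frac{s-\alpha_j}{s+\beta_j},\qquad h_p(s)=\prod_j\frac{s-\beta_j}{s+\alpha_j}.
$$

The steady-state mean of the first two terms of (13) is

$$
\frac1\pi\int_0^\infty\Big(\frac{|h_q|^2}{1+\lambda^2}+\rho|h_q-1|^2+\rho|h_p-1|^2\Big)\mathrm d\lambda, \tag{14}
$$

where $h_q$, $h_p$ are evaluated at $i\lambda$ and satisfy $|h_q|=1/|h_p|\leqslant1$. On $[0,L^n]$, the function $|h_q|^2$ is within a factor of $2^{n/2}$ of

$$
\phi(\lambda):=\begin{cases}L^{2j-n},&L^{2j}\leqslant\lambda\leqslant L^{2j+1},\quad 0\leqslant j<n/2,\\ \lambda^2L^{-2j-n},&L^{2j-1}\leqslant\lambda\leqslant L^{2j},\quad 1\leqslant j\leqslant n/2,\end{cases}
$$

with the first interval extended to $0$. On each of these $n$ intervals,

$$
\int\frac{\phi\,\mathrm d\lambda}{1+\lambda^2}\leqslant2L^{-n},\qquad \int\frac{\mathrm d\lambda}{\phi}\leqslant L^{n+1},
$$

and both $|h_q-1|$ and $|h_p-1|$ are at most $2|h_p|$. For $\lambda>L^n$, both differences are $O_n(L^n/\lambda)$. Since $\rho L^{n+1}=L^{-n}$, the quantity (14) is $O_n(L^{-n})$.

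For general $\kappa$, multiply $a$ by $\kappa$, and $b$, $c$ by $\sqrt\kappa$. This only rescales time in the stable subsystem $(x_1,\xi)$ and leaves the value (14) unchanged.

*Feedback.* Let $\xi'$ consist of the last $n-1$ entries of $\xi$, and let $\sigma:=\pi/(2\tau)$. Take the PR completion (5) of

$$
a=0,\qquad e\,\mathrm dy=(0,\ \sigma\,\mathrm dy^q),\qquad \zeta'^{\,q}=-\sigma\xi',
$$

with the other entries of $\zeta$ equal to zero. For $\varepsilon=0$, the drift turns $(x',\xi')$ through a right angle during $[0,\tau)$.

*The full period.* Fix $L$ and let $\varepsilon\to0$, $\kappa\to\infty$. The transition matrices and the noise covariance matrices accumulated within one period stay bounded. The monodromy matrix converges to the map

$$
(x_1,x',\xi)\mapsto(0,-\xi',0),
$$

whose square is zero. Thus, for small $\varepsilon$ and large $\kappa$, the controller is stabilizing, and the periodic solution of (7) has a bound which depends only on $n$ and $L$. Choose $\mu$ so that the last term of (13) contributes at most $L^{-n}$ to the cost.

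The first two terms contribute at most $\tau/2+O(1/\kappa)$ during feedback, when $\zeta_1=0$ and the variance of $x_1$ relaxes to $1/2$. During squeezing they contribute at most (14) plus $O(1/\kappa)$. The transient terms are below $L^{-n}$ for large $\kappa$. ∎

### 8.2 Time-invariant controllers

**Lemma 5.** *Let $\mathfrak C$ consist of the time-invariant PR controllers of dimension at most $2n-2$. For any $L\geqslant4$, $\mu>0$ and $\varepsilon\leqslant\mu/8$, and all sufficiently large $\kappa$, property (L) holds with*

$$
\Gamma_2:=36^{-3n}\rho^{(n-1)/(2n-1)}.
$$

*Proof.* Suppose a sequence forbidden by (L) exists. The order of $\mathcal A$ is at most $\ell:=3n-2$. We will locate $2n-1$ of its eigenvalues and show that the remaining ones are too few for the required squeezing.

Call $r$ *free* if $\mathcal A$ has no eigenvalue in $r/2<|s|<2r$. By the pigeonhole principle, there are free radii

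$$
r_1\in\{4^{-j}\kappa/2:\ 0\leqslant j\leqslant\ell\},\qquad r_2\in\{2\cdot4^{j}\kappa:\ 0\leqslant j\leqslant\ell\}.
$$

Take $\kappa$ so large that $r_1\geqslant2\varepsilon$. The cost controls $\|X\|_2$ and $\|Z\|_2$. Hence $X$ and $Z$ are bounded along the sequence at $s=\varepsilon$ and, by Lemma 6 of Appendix A, on the circles $|s|=r_1$ and $|s|=r_2$. Remark 1 applies at all these points.

*Step 1: at least $2n-2$ eigenvalues lie in $|s|<r_1$.* Let $U$ and $\widetilde U$ be the blocks of $X$ from $u^q$ and from $v^q$ to $x'$. Let $Z_*$ be the block of $Z$ from $u^q$ to $\zeta'^{\,q}$. These are square matrices of order $n-1$, with $\|\cdot\|_2$-norms at most $\mu^{-1/2}$. By (10),

$$
(s+\varepsilon)U=Z_*+o(1),\qquad (s+\varepsilon)\widetilde U=I+U+o(1). \tag{15}
$$

The Cauchy–Schwarz inequality for the Laplace transform gives

$$
\|\widetilde U(\varepsilon)\|\leqslant(2\varepsilon\mu)^{-1/2},\qquad \|\partial_sU(\varepsilon)\|\leqslant(4\varepsilon^3\mu)^{-1/2}.
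$$

The second relation in (15) then implies

$$
\|I+U(\varepsilon)\|\leqslant\sqrt{2\varepsilon/\mu}+o(1)\leqslant\tfrac12+o(1).
$$

By the first relation and Lemma 6, $\|U\|\leqslant O(\kappa^{-3/2})+o(1)$ on $|s|=r_1$, with a constant which depends only on $n$ and $\mu$.

Write $U=\mathsf C\mathcal R\mathsf B$. Let $\Pi$ be the spectral projection of $\mathcal A$ for the disc $|s|<r_1$, and put $M_j:=\mathsf C\mathcal R(\varepsilon)^j\Pi\mathsf B$. By the residue theorem, the integrals

$$
\frac1{2\pi i}\oint_{|s|=r_1}\frac{U(s)}{(s-\varepsilon)^j}\,\mathrm ds,\qquad j=0,1,2,
$$

are equal to $M_0$, $U(\varepsilon)-M_1$ and $\partial_sU(\varepsilon)+M_2$, respectively. All three are $O(\kappa^{-1/2})+o(1)$.

Consequently, if $\kappa$ is large in terms of $n$, $\mu$, $\varepsilon$, then eventually along the sequence

$$
\|I+M_1\|\leqslant\tfrac23,\qquad \|M_2\|\leqslant(4\varepsilon^3\mu)^{-1/2}+1,
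$$

and $M_0$ is so small that $M_1-M_0M_1^{-1}M_2$ is nonsingular. The matrix

$$
\begin{bmatrix}M_0&M_1\\ M_1&M_2\end{bmatrix}=\begin{bmatrix}\mathsf C\\ \mathsf C\mathcal R(\varepsilon)\end{bmatrix}\Pi\,\big[\mathsf B\ \ \ \mathcal R(\varepsilon)\mathsf B\big]
$$

is then nonsingular, so $\operatorname{rank}\Pi\geqslant2n-2$.

*Step 2: another eigenvalue lies in $r_1<|s|<r_2$.* For the model, the first column of $\Upsilon$ vanishes. By (11), the first diagonal entry of $\mathcal R$ is $(s+\kappa)^{-1}+o(1)$ on both circles. Its integrals over them tend to $0$ and $2\pi i$, so it has a pole between the circles.

*Step 3: the uncertainty relation fails.* At most $\ell-(2n-1)=n-1$ eigenvalues lie in $|s|>r_2$. Put $H:=\rho^{-1/(2n-1)}\geqslant4$. One of the $n$ annuli

$$
\alpha<|s|<\beta,\qquad \alpha=r_2H^j,\quad \beta=\alpha H,\quad 0\leqslant j\leqslant n-1,
$$

contains no eigenvalue. Lemma 6 and Remark 1 apply at $s:=i\sqrt{\alpha\beta}$.

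Let $\Xi_q$, $\Xi_p$ be the rows of $\Xi(s)$ for the channel $\eta_1$. For the model, both columns of $\Upsilon E$ for this channel vanish. Thus (12) gives

$$
\Xi_qJ\Xi_p^*=1+o(1). \tag{16}
$$

On the other hand, (10) gives $\Xi_q=\kappa^{-1/2}(s+\kappa)X_1(s)+o(1)$, where $X_1$ is the first row of $X$, and $|s+\kappa|^2\leqslant2\alpha\beta$. By (13), $\|X_1\|_2^2\leqslant\Gamma_2$, and the row of $Z$ for $\zeta_1^p$ has squared $\|\cdot\|_2$-norm at most $\kappa\Gamma_2/\rho$. With $g:=9^\ell\Gamma_2$, Lemma 6 yields

$$
\|\Xi_q\|\leqslant\sqrt{2g\alpha/\kappa}+o(1),\qquad \|\Xi_p\|\leqslant1+\sqrt{g\kappa/(\rho\beta)}.
$$

Now $\alpha/\kappa\leqslant2\cdot4^\ell H^{n-1}$, $\ \rho H=H^{2-2n}$ and $gH^{n-1}=4^{-\ell}/36^2$. Therefore

$$
\|\Xi_q\|\,\|\Xi_p\|\leqslant\sqrt{2g\alpha/\kappa}+\sqrt2\,gH^{n-1}+o(1)\leqslant\tfrac1{18}+\tfrac1{36}+o(1),
$$

which contradicts (16). ∎

*Proof of Theorem 2.* Given $L$, take $\mu$ from Lemma 4, then $\varepsilon\leqslant\min(\varepsilon_0,\mu/8)$, and then $\kappa$ large enough for Lemmas 4 and 5. Since $(2n+1)(n-1)=n(2n-1)-1$, we have

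$$
\Gamma_2=36^{-3n}L^{-n+1/(2n-1)},\qquad \Gamma_1=O_n(L^{-n}).
$$

Hence $\Gamma_2/\Gamma_1\to\infty$ as $L\to\infty$, and Lemma 2 applies. ∎

## 9 Shortage of auxiliary channels

This section proves Theorem 3. Let $m:=k+1$ and $x=(x_1,x_2,x_3,x_4)$, where the first three blocks have dimension $m$ and the last may be empty. Each of $y$, $\eta$, $u$, $v_1$, $v_2$ has $m$ channels. Consider the commutative model

$$
\begin{aligned}
\mathrm dx_1&=-x_1\,\mathrm dt+\mathrm dv_1^q+\delta\,\mathrm d\eta^q, &\qquad \mathrm dx_4&=-x_4\,\mathrm dt,\\
\mathrm dx_2&=-x_2\,\mathrm dt+\mathrm dv_2^q, & \mathrm dy^q&=L(x_1+x_2)\,\mathrm dt+\mathrm du^q,\\
\mathrm dx_3&=-2x_3\,\mathrm dt+\mathrm dv_2^q, & \mathrm dy^p&=Lx_3\,\mathrm dt+\mathrm du^p,
\end{aligned}
$$

$$
\mathcal Z^{\mathrm T}\mathcal Z=|x_1|^2+\delta^{-2}|\zeta^p|^2+\mu\big(\delta^2|\zeta^q|^2+|x_2|^2+|x_3|^2+|x_4|^2\big),
$$

with parameters $L,\mu,\delta>0$. In order to separate $x_1$ from the disturbance $x_2$, the controller has to combine the noncommuting signals $y^q$ and $y^p$ with different phase lags.

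*Property (U).* Write $\delta\xi=(z_1,z_2,z_3)$, where $z_1$, $z_2$ have dimension $m$. For a gain $g>0$, take the PR completion (5) of

$$
\mathrm dz_1=-z_1\,\mathrm dt+\frac{\mathrm dy^p}L,\qquad \mathrm dz_2=-g(z_1+z_2)\,\mathrm dt+g\,\frac{\mathrm dy^q-\mathrm dy^p}L,\qquad \mathrm dz_3=-z_3\,\mathrm dt,
$$

with $\delta\zeta^q=-gz_2$ and $\zeta^p=0$. In the coordinates $(x,z)$, the closed-loop drift matrix depends only on $g$ and is Hurwitz. For fixed $g$, the matrices $a$ and $c$ are fixed, and $e=O(1/(\delta L))$. By (4) and (5), all noises other than $v_1^q$, $v_2^q$ enter $(x,z)$ with coefficients $O(\delta+1/L)$.

In the absence of those noises, $z_1=x_2-x_3$ in the steady state. Then $x_1$ is the response to $v_1^q$ of the filter

$$
\frac{s+g}{(s+1)(s+g)+g^2},
$$

whose squared $\|\cdot\|_2$-norm is $(1+2g)/(2(1+g)^2)<1/g$. The cost therefore has a limit smaller than $m/g$ as $(1/L,\mu,\delta)\to0$. Thus, for any $\Gamma_1>0$, we can fix $g$, $L$, $\mu$ so that (U) holds for all small $\delta$. The auxiliary channels of this controller are removed by the modulation of Lemma 1.

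*Property (L).* Let $\mathfrak C$ consist of the time-invariant PR controllers with at most $k$ auxiliary channels. Put $\Gamma_2:=10^{-4}$, and assume that

$$
2\delta(\sqrt m+2)^2<L^{-2}. \tag{17}
$$

Suppose a sequence forbidden by (L) exists. For each of its terms, there is $s=i\lambda$ with $1\leqslant\lambda\leqslant2$ at which $\|FX+GZ\|\leqslant\sqrt{\pi\Gamma_2}<1/50$. All functions below are evaluated at this point, where Remark 1 applies.

Let $\Xi^q$, $\Xi^p$ be the rows of $\Xi$ for $\eta^q$, $\eta^p$. Let $Y_1$, $Y_2$ be the blocks of $\delta LY$ from $y^q$ and from $y^p$ to $\zeta^q$. By (10), up to $o(1)$, the only nonzero $w$-blocks of $\delta\Xi^q$ are

$$
u^q:\ \frac{Y_1}L,\qquad u^p:\ \frac{Y_2}L,\qquad v_1^q:\ \frac{Y_1}{s+1},\qquad v_2^q:\ \frac{Y_1}{s+1}+\frac{Y_2}{s+2}.
$$

Denote by $\Xi_1$, $\Xi_2$ the blocks of $\Xi^q$ for the $q$- and $p$-quadratures of the non-auxiliary part of $\omega$, and by $\Xi_3$ the block for the auxiliary channels.

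Let $X_1$ be the block row of $X$ for $x_1$. By (10), the matrix $(s+1)X_1$ is obtained, up to $o(1)$, by adding $I$ to the $v_1^q$-block of $\delta\Xi^q$. Its norm is at most $\sqrt5/50<1/20$. Hence, eventually, $\|\delta\Xi^q\|\leqslant\sqrt m+1$ and

$$
Y_1=-(s+1)(I+\Delta_1),\qquad Y_2=(s+2)(I+\Delta_2),\qquad \|\Delta_1\|\leqslant\tfrac1{20},\quad \|\Delta_2\|\leqslant\tfrac1{10}.
$$

We have $\operatorname{Im}\big((s+1)(\bar s+2)\big)=\lambda$ and $|s+1|\,|s+2|\leqslant\sqrt{10}\,\lambda$. Also, $\|(I+\Delta_1)(I+\Delta_2)^*-I\|\leqslant0.155$. It follows that

$$
i(Y_1Y_2^*-Y_2Y_1^*)\succcurlyeq(2-0.31\sqrt{10})\,\lambda I\succcurlyeq I. \tag{18}
$$

For the model, the $\eta^p$-columns of $\Psi$ vanish, and the $(q,q)$-block of $\Psi$ is $Y_1/(s+1)$. The $(q,p)$-block of (12) thus reads

$$
\Xi_1+\Xi^qJ(Z^p)^*=-\Delta_1+o(1),
$$

where $Z^p$ consists of the rows of $Z$ for $\zeta^p$. Since $\|Z^p\|\leqslant\delta$, this gives $\|\Xi_1\|\leqslant\sqrt m+2$ eventually. The $(q,q)$-block of (12), multiplied by $i\delta^2$, reads

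$$
\frac i{L^2}(Y_1Y_2^*-Y_2Y_1^*)+i\delta^2(\Xi_1\Xi_2^*-\Xi_2\Xi_1^*)+\delta^2\,\Xi_3(iJ)\Xi_3^*=o(1).
$$

The middle term has norm at most $2\delta(\sqrt m+2)^2$. By (17) and (18), the matrix $\Xi_3(iJ)\Xi_3^*$, of order $m=k+1$, is eventually negative definite. This is impossible, since $iJ$ has only one negative eigenvalue per auxiliary channel. Property (L) follows.

Since $\Gamma_1$ is arbitrary and $\Gamma_2$ is fixed, Lemma 2 completes the proof of Theorem 3. ∎

## 10 Concluding remarks

For regular problems, the infinite-horizon counterpart of the dynamic programming problem of [10] is a periodic optimization problem. Its value can be an arbitrarily small fraction of the time-invariant optimum. Time dependence helps in two ways: it lets the same modes perform different tasks in turn, and it supplies auxiliary noise from the sidebands of the plant output.

The examples use widely separated parameter scales, and we have not estimated the gap for typical devices. We do not claim that $\gamma_{\rm per}$ is attained, and the theorems make no assertion about time-invariant controllers whose dimension and number of channels are both unrestricted. It remains open whether some dimension $N(n)$ guarantees that $\gamma_{N(n),\infty}/\gamma_{\rm per}$ is bounded in terms of $n$ alone. Theorem 2 shows that any such dimension must be at least $2n$.

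## References

1. H. Akçay, B. Ninness, Orthonormal basis functions for modelling continuous-time systems, *Signal Processing* 77 (1999), 261–274.
2. B. D. O. Anderson, J. B. Moore, Time-varying feedback laws for decentralized control, *IEEE Trans. Automat. Control* 26 (1981), 1133–1139.
3. J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.
4. M. R. James, H. I. Nurdin, I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Control* 53 (2008), 1787–1803.
5. P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, *IEEE Trans. Automat. Control* 30 (1985), 1088–1096.
6. H. Kwakernaak, R. Sivan, *Linear Optimal Control Systems*, Wiley, 1972.
7. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964), 11–14.
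8. H. I. Nurdin, M. R. James, I. R. Petersen, Coherent quantum LQG control, *Automatica* 45 (2009), 1837–1846.
9. J. H. Shapiro, G. Saplakoglu, S.-T. Ho, P. Kumar, B. E. A. Saleh, M. C. Teich, Theory of light detection in the presence of feedback, *J. Opt. Soc. Am. B* 4 (1987), 1604–1620.
10. I. G. Vladimirov, I. R. Petersen, A dynamic programming approach to finite-horizon coherent quantum LQG control, arXiv:1105.1574.
11. I. G. Vladimirov, I. R. Petersen, A quasi-separation principle and Newton-like scheme for coherent quantum LQG control, arXiv:1010.3125.
12. I. G. Vladimirov, I. R. Petersen, A homotopy approach to coherent quantum LQG control synthesis using discounted performance criteria, arXiv:2002.02443.
13. I. G. Vladimirov, I. R. Petersen, Coherent quantum LQG controllers with Luenberger dynamics, arXiv:2211.07097.
14. S. L. Vuglar, I. R. Petersen, Quantum noises, physical realizability and coherent quantum feedback control, arXiv:1501.05044.

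## Appendix A. Rational functions in an annulus without poles

**Lemma 6.** *Let $\mathcal A$ be a Hurwitz matrix of order at most $\ell$ with no eigenvalue in $\alpha<|s|<\beta$, where $\beta\geqslant4\alpha>0$. Then every function $f(s)=\mathsf C(sI-\mathcal A)^{-1}\mathsf B$ satisfies*

$$
\|f(s)\|^2\leqslant9^\ell\,\|f\|_2^2/\beta\qquad\text{for }|s|=\sqrt{\alpha\beta}.
$$

*Proof.* Let $\lambda_j$ be the eigenvalues of $\mathcal A$, repeated according to multiplicity. The Takenaka–Malmquist functions

$$
\varphi_j(s):=\frac{\sqrt{2|\operatorname{Re}\lambda_j|}}{s-\lambda_j}\prod_{l<j}\frac{s+\bar\lambda_l}{s-\lambda_l}
$$

form an orthonormal basis, with respect to $\|\cdot\|_2$, of the strictly proper rational functions with denominator $\det(sI-\mathcal A)$; see [1, 3]. The Cauchy–Schwarz inequality, applied to each entry of $f$, gives

$$
\|f(s)\|^2\leqslant\|f\|_2^2\sum_j|\varphi_j(s)|^2 .
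$$

Let $|s|=\sqrt{\alpha\beta}$. Each eigenvalue satisfies either $|\lambda_j|\leqslant\alpha\leqslant|s|/2$ or $|\lambda_j|\geqslant\beta\geqslant2|s|$. In both cases,

$$
\Big|\frac{s+\bar\lambda_j}{s-\lambda_j}\Big|\leqslant3,\qquad \frac{2|\lambda_j|}{|s-\lambda_j|^2}\leqslant\frac8\beta .
$$

Hence $\sum_j|\varphi_j(s)|^2\leqslant\frac8\beta\sum_{j=1}^{\ell}9^{j-1}\leqslant9^\ell/\beta$. ∎
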